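# A Short Proof of the Age of Information Bounds for FCFS Multi-Hop Networks with Poisson Traffic and Exponential Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiariotti, Vikhrova, Soret and Popovski bounded the average Age of Information (AoI) of a Poisson source whose packets cross a stable line of exponential First Come First Serve (FCFS) queues, with Poisson cross traffic and independent erasures. We give a short proof of two-sided bounds in this model. Squaring one identity shows that the average AoI is the mean time between deliveries, plus the mean delay, minus a nonnegative jitter term. This sharpens their upper bound. Without erasures we recover their lower bound, with a single sum in place of a sixfold one. With erasures their lower bound is false as printed, and we prove a corrected version. We also prove their error-free bound on the tail of the Peak AoI (PAoI), and obtain tail bounds that allow erasures.

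## I. Introduction

A status update relayed by a satellite constellation passes through several buffers. It shares each of them with other flows, and it may be lost on any link. The AoI, which is the current time minus the timestamp of the newest delivered update, measures the combined effect at the receiver. Its average is hard to compute because the delay of an update depends on how closely it follows the previous one.

Chiariotti *et al.* [1] model such a connection as $K$ exponential queues in series, with Poisson inputs and independent erasures. Their main result is a pair of closed-form bounds on the average AoI under FCFS. Their argument follows the waiting time node by node and sums over runs of lost packets.

In this paper we look only at the two ends of the connection, and only at the packets that are delivered. In equilibrium these packets enter as a Poisson process and leave as a Poisson process of the same rate. The gaps at the two ends therefore have the same second moment, and this fixes the sign of the troublesome correlation.

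Sec. II reviews earlier work and lists our results. Sec. III sets up the model, and Sec. IV derives the bounds. Sec. V compares them with a known exact value, and Sec. VI concludes.

## II. Related work and contributions

The area formula for the average AoI is due to Kaul, Yates and Gruteser [3]. Inoue *et al.* [4] expressed the law of the AoI through those of the delay and the PAoI. For a single FCFS $GI/GI/1$ queue, they also proved that a delay and the preceding interarrival time have nonpositive covariance [4, Lemma 18]. Our upper bound is a network counterpart of that result.

For two queues without cross traffic or erasures, the average AoI is known exactly [6], [7, Theorem 2]. For longer lines of that kind, Miguelez *et al.* [7] obtain an interval by bounding a correlation coefficient by $\pm1$. Koukoutsidis [8] applied Poisson outputs and time reversal to the AoI of overtake-free networks. The formula proposed there is a sum of single-node terms, and it lacks the interaction term in the exact two-node result.

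The closest work is [1], later developed into [2]. Our equation numbers and comments refer to the preprint [1] only. Its upper bounds rest on the claim that a packet waits no longer at a node than the source's previous packet stayed there. That claim fails when a burst of cross traffic arrives between the two.

We borrow several ideas. The pathwise inequality behind the lower bound comes from [5] and [1]. Squaring a stationary recursion is Kingman's device [12]. The delay distribution is classical [10], and we recall its derivation from the distributional Little law [11]. Attaching service times and routing decisions to nodes is a standard coupling for Jackson networks [13].

Our contributions, all for the stable Poisson and exponential model of Sec. III, are the following.

- We prove two-sided bounds on the average AoI under FCFS, with cross traffic and erasures (Theorem 1). The proof needs no recursion over nodes and no series over losses. Its queueing inputs are the Poisson output and the hypoexponential delay, both of which [1] also uses.
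- We show that, without erasures, the independence approximation of [1] is always an upper bound, and we identify its error exactly.
- We bound the tails of the AoI and PAoI under FCFS, and prove the error-free PAoI bound of [1] (Theorem 2).

The paper [1] also states bounds for the Oldest Packet First (OPF) and Highest Age First (HAF) policies. We do not prove those in general. Sec. IV-D gives counterexamples and one case in which the upper bound holds.

## III. System model

Nodes $1,\dots,K$ are single-server FCFS queues with infinite buffers. Service times at node $j$ are exponential with rate $\mu_j$. The source feeds node 1 with a Poisson process of rate $\lambda>0$, and Poisson cross traffic of rate $\theta_j$ joins at node $j$. After service at node $j$, a packet is erased with probability $\varepsilon_j<1$. A surviving cross packet leaves the path with probability $\psi_j$. All these random quantities are independent.

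Let $p_s(j)=\prod_{k\le j}(1-\varepsilon_k)$ and $p=p_s(K)$. The total arrival rate at node $j$ is

$$
\Lambda_j=\lambda p_s(j-1)+\sum_{k=1}^{j}\theta_k\prod_{\ell=k}^{j-1}(1-\psi_\ell)(1-\varepsilon_\ell).
$$

We assume that $\alpha_j=\mu_j-\Lambda_j>0$ for all $j$, and that the network is in equilibrium. We put $\rho_j=\Lambda_j/\mu_j$ and $\nu=\lambda p$.

The bounds involve the following mutually independent variables.

| Notation | Distribution |
|---|---|
| $X$ | Exponential with rate $\nu$ |
| $T$ | Sum of independent exponentials with rates $\alpha_1,\dots,\alpha_K$ |
| $S_1,\dots,S_K$ | Exponential with rates $\mu_1,\dots,\mu_K$ |

We write $S=S_1+\dots+S_K$ and $S_{\setminus K}=S-S_K$.

### A. Average AoI with and without errors

Draw all erasure and routing decisions of a packet when it enters. This splits the input into finitely many independent Poisson classes, each with a fixed route of consecutive nodes. We reserve the word *update* for the source packets that survive all $K$ links. They form one class, of rate $\nu$. The other source packets load the queues but never reset the AoI, so erasures need no separate treatment.

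Update $i$ is generated at $t_i$ and delivered at $t_i'$, and deliveries occur in order. Define

$$
T_i=t_i'-t_i,\qquad Y_i=t_i-t_{i-1},\qquad Z_i=t_i'-t_{i-1}'.
$$

The PAoI $\xi_i=t_i'-t_{i-1}$ can be written in two ways:

$$
\xi_i=Y_i+T_i=T_{i-1}+Z_i. \tag{1}
$$

Laws of variables indexed by $i$ are those of a typical update, that is, long-run frequencies over $i$. These exist because the network regenerates whenever it empties.

Between deliveries $i-1$ and $i$, the AoI $\Delta(t)$ rises at unit rate from $T_{i-1}$ to $\xi_i$. The area under it is $(\xi_i^2-T_{i-1}^2)/2$. Deliveries occur at rate $\nu$, and the delays are identically distributed, with finite moments by (3) below. The average AoI is therefore

$$
\bar\Delta=\frac\nu2\,\mathbb E\big[(Y_i+T_i)^2-T_i^2\big]=\frac1\nu+\nu\,\mathbb E[Y_iT_i]. \tag{2}
$$

### B. Delays and gaps at the two ends

We use the fact that Poisson arrivals see the equilibrium distribution [14], and the following textbook theorem [9, Sec. 3.1].

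*Consider single-server FCFS queues with class-independent exponential service rates and loads $\rho_j<1$, fed by finitely many independent Poisson classes with fixed routes. The ordered lists of classes in the queues form an ergodic Markov chain. In equilibrium:*

*(a) The queues are independent. Queue $j$ holds $n$ packets with probability $(1-\rho_j)\rho_j^n$. Given $n$, their classes are independent, with probabilities proportional to the class rates at that queue.*

*(b) The time-reversed process is a network of the same kind, with the same rates and with every route reversed.*

These facts give

$$
(T_{i-1},Y_i)\overset d=(T,X),\qquad (T_i,Z_i)\overset d=(T,X). \tag{3}
$$

To see this, fix an update. The packets ahead of it at node $j+1$ were either ahead of it at node $j$, or joined from outside before it arrived. By induction on $j$, later updates have no effect on its delay. Hence $T_{i-1}$ is independent of the gaps and service times of updates $i,i+1,\dots$.

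The updates left in the network at $t'_{i-1}$ are those generated during the delay $T_{i-1}$. Their number thus has generating function $\mathbb E[e^{-\nu(1-z)T_{i-1}}]$. The number of updates in the network changes by unit steps, so departures leave behind the same distribution that arrivals find. This is the equilibrium distribution, and (a) gives

$$
\mathbb E\big[e^{-\nu(1-z)T_{i-1}}\big]=\prod_{j=1}^K\frac{\alpha_j}{\alpha_j+\nu(1-z)},\qquad 0\le z\le1.
$$

So $T_{i-1}$ has the law of $T$, which proves the first half of (3).

By (b), the same argument applies to the reversed network. There, update $i$ has delay $T_i$, and the next update enters $Z_i$ time units after it. This proves the second half.

## IV. Age of Information bounds

### A. Bounds on the average AoI under FCFS

*Upper bound.* By (1), $Z_i=Y_i+(T_i-T_{i-1})$. Square this identity and take expectations. Since $\mathbb E[Z_i^2]=\mathbb E[Y_i^2]$ by (3),

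$$
\mathbb E[Y_iT_i]=\mathbb E[Y_iT_{i-1}]-\tfrac12\,\mathbb E\big[(T_i-T_{i-1})^2\big].
$$

Again by (3), $\mathbb E[Y_iT_{i-1}]=\mathbb E[T]/\nu$. Substituting in (2) gives

$$
\bar\Delta=\frac1\nu+\sum_{j=1}^K\frac1{\alpha_j}-\frac\nu2\,\mathbb E\big[(T_i-T_{i-1})^2\big]. \tag{4}
$$

Dropping the last term gives the upper bound.

*Lower bound.* Let $S_1,\dots,S_K$ be the service times of update $i$. Its last service cannot start until its other services are complete and update $i-1$ has been delivered. Thus

$$
T_i\ge\max(S_{\setminus K},\,T_{i-1}-Y_i)+S_K=S+(T_{i-1}-Y_i-S_{\setminus K})^+.
$$

The variables $T_{i-1},Y_i,S_1,\dots,S_K$ are independent. Hence (2) gives $\bar\Delta\ge1/\nu+\mathbb E[S]+B(\nu)$, where

$$
B(\nu)=\nu\,\mathbb E\big[X\,(T-X-S_{\setminus K})^+\big]. \tag{5}
$$

For distinct $\alpha_j$, we have $\Pr(T>t)=\sum_jc_je^{-\alpha_jt}$ with $c_j=\prod_{k\ne j}\alpha_k/(\alpha_k-\alpha_j)$. So $\mathbb E[(T-u)^+]=\sum_jc_je^{-\alpha_ju}/\alpha_j$ for $u\ge0$. At $u=X+S_{\setminus K}$ each exponential factorizes, and

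$$
B(\nu)=\sum_{j=1}^K\frac{c_j}{\alpha_j}\left(\frac{\nu}{\nu+\alpha_j}\right)^2\prod_{k=1}^{K-1}\frac{\mu_k}{\mu_k+\alpha_j}. \tag{6}
$$

In divided-difference notation, this sum is

$$
B(\nu)=(-1)^{K-1}\alpha_1\cdots\alpha_K\;g[\alpha_1,\dots,\alpha_K],\qquad
g(a)=\frac{\nu^2}{a^2(\nu+a)^2}\prod_{k=1}^{K-1}\frac{\mu_k}{\mu_k+a}. \tag{7}
$$

Both (5) and (7) are continuous in $(\alpha_1,\dots,\alpha_K)$, so (7) also holds for repeated rates. We have proved the main result.

**Theorem 1.** *In the stable FCFS model of Sec. III, with cross traffic and erasures allowed, identity (4) holds and*

$$
\frac1{\lambda p}+\sum_{j=1}^K\frac1{\mu_j}+B(\lambda p)\;\le\;\bar\Delta\;\le\;\frac1{\lambda p}+\sum_{j=1}^K\frac1{\alpha_j}. \tag{8}
$$

### B. Relation to the original bounds

Two misprints must be fixed before comparing. First, [1] uses $p_s(j)$ in the load of node $j$, although a packet erased on link $j$ still consumes service there. The correct factor is $p_s(j-1)$. Second, we read its sums $\sum_j\alpha_j^{-n_j}$ and $\sum_j\mu_j^{-n_j}$ as $\mathbb E[T]$ and $\mathbb E[S]$, as its text prescribes.

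The sixfold sum [1, (21)] is an evaluation of $B(\lambda)/\lambda$, where $B(\lambda)$ is (5) with $\lambda$ in place of $\nu$. The bounds [1, (21)–(23)] then read

$$
\frac1\nu+\mathbb E[S]+B(\lambda)+\frac{1-p}{p}\,\mathbb E[T]\pm\kappa
\;\le\;\bar\Delta\;\le\;
\frac1\nu+\mathbb E[S]+\frac{\mathbb E[T]}p\pm\kappa, \tag{9}
$$

with $\kappa=(1-p)^2/(\lambda p^2)$. The sign is plus in [1, (10)] and minus in [1, (23)].

*Without erasures*, $p=1$ and $\kappa=0$. The lower bounds in (8) and (9) coincide. The upper bound in (8) is smaller than that in (9) by $\mathbb E[S]$, and it equals the approximation [1, (14)]. This explains why that approximation lies above the error-free simulations in [1].

*With erasures*, (8) implies the upper bound in (9) with the plus sign. The remaining versions of (9) are false:

- With the minus sign, the upper bound falls below $1/\nu$ as $\lambda\to0$, contradicting (2).
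- For the lower bound, take $K=2$, no cross traffic, $\lambda=1$, $\mu_1=2$, $\varepsilon_1=1/2$ and $\varepsilon_2=0$. Let $\mu_2\downarrow1/2$, so that $\mathbb E[T]\to\infty$. Dropping the positive part in (5) gives $B(\lambda)\ge\mathbb E[T]-5/2$. With either sign, the left side of (9) is then at least $2\,\mathbb E[T]-O(1)$, whereas $\bar\Delta\le\mathbb E[T]+2$ by (8).

The lower bound in (8) repairs this by using the error-free expression at the rate $\nu$ of delivered packets.

### C. Bounds on the tail of the AoI and PAoI

Let $H=T+X$, let $\Delta$ be the stationary AoI, and let $\tau\ge0$. Averaging the two expressions in (1) gives

$$
\xi_i=\tfrac12(T_{i-1}+Y_i)+\tfrac12(T_i+Z_i).
$$

By (3), the PAoI is thus the midpoint of two variables distributed as $H$. The union bound and convexity give

$$
\Pr(\xi_i>\tau)\le2\Pr(H>\tau),\qquad \mathbb E[(\xi_i-\tau)^+]\le\mathbb E[(H-\tau)^+]. \tag{10}
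$$

Between deliveries $i-1$ and $i$, the AoI exceeds $\tau$ for a time $(\xi_i-\tau)^+-(T_{i-1}-\tau)^+$. Therefore

$$
\begin{aligned}
\Pr(\Delta>\tau)&\le\nu\,\mathbb E\big[(T+X-\tau)^+-(T-\tau)^+\big]\\
&=\int_0^\infty\nu e^{-\nu u}\Pr(T+u>\tau)\,du=\Pr(H>\tau).
\end{aligned} \tag{11}
$$

Now assume that there are no erasures. The tail bound of [1] compares $\xi_i$ with $H+S$. By (11), it suffices to show that $\xi_i$ is stochastically smaller than $\Delta+S$, with independent summands. The argument below is longer than the one in [1], which uses the invalid claim mentioned in Sec. II.

Let $R$ be the delivery time of the first update generated after time 0. The events $R>\tau$ and $\Delta(\tau)>\tau$ agree almost surely, so $R\overset d=\Delta$. Let $R^*$ be the same delivery time when an *extra* update, with service times $S_1,\dots,S_K$, is inserted at time 0. A typical update finds the network in equilibrium, so $R^*\overset d=\xi_i$.

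*The coupling.* Condition on $S_1,\dots,S_K$ and put $\sigma_j=S_1+\dots+S_{j-1}$. Start a network empty at time $-L$, where $L>\sigma_K$. Build a starred copy, also initially empty, as follows.

- It has the same source arrivals, plus the extra update. We call all other packets *ordinary*.
- Its external cross arrivals at node $j$ are postponed by $\sigma_j$.
- The $m$-th ordinary packet served at node $j$ has the same service time in both networks.
- The $m$-th cross packet served at node $j$ has the same routing decision in both networks.

Service times and routing decisions at each node are i.i.d., and Poisson processes are shift invariant. So both networks have the correct dynamics from time $-L+\sigma_K$ on, and their laws at that time do not depend on $L$. As $L\to\infty$, the state of each just before time 0 converges to equilibrium in total variation. Since the unstarred network does not depend on $S_1,\dots,S_K$, it is enough to prove $R^*\le R+S$ for each $L$.

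*The comparison.* At node $j$, let $a_m$ and $d_m$ be the $m$-th arrival and departure times of ordinary packets. Let $r_n$ be the position of the $n$-th ordinary update among these packets. We show by induction on $j$ that

$$
a_m^*\le a_m+\sigma_j,\qquad r_n^*\le r_n\qquad\text{for all }m,n. \tag{12}
$$

At node 1 both are equalities. Suppose that they hold at node $j$, and let $s_1,s_2,\dots$ be the ordinary service times there. Then $d_m=\max_{k\le m}(a_k+s_k+\dots+s_m)$. Inserting the extra update adds at most $S_j$ to such a maximum. Hence

$$
d_m^*\le d_m+\sigma_{j+1},\qquad d^*_{r_n^*}\le d^*_{r_n}\le d_{r_n}+\sigma_{j+1}. \tag{13}
$$

For $j<K$, let $C(t)$ count the external arrivals at node $j+1$ up to time $t$. The starred count is $C(t-\sigma_{j+1})$.

Since $r_n^*\le r_n$ for all $n$, the first $m$ ordinary departures from node $j$ include no more cross packets in the starred network than in the other. They therefore include no more packets that leave the path. By (13), the starred node has forwarded at least as many ordinary packets by time $t+\sigma_{j+1}$ as the other has by time $t$. Adding $C(t)$ to both counts gives the first inequality of (12) at node $j+1$.

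Let $\varphi(c)$ be the number forwarded among the first $c$ cross packets served at node $j$. The position of update $n$ at node $j+1$ is

$$
n+\varphi(r_n-n)+C(d_{r_n}),
$$

and its starred position is

$$
n+\varphi(r_n^*-n)+C(d^*_{r_n^*}-\sigma_{j+1}).
$$

Both $\varphi$ and $C$ are nondecreasing, so the second is no larger, by (12) and (13). This completes the induction. At node $K$, (13) gives $R^*\le R+S$, and we have proved the following.

**Theorem 2.** *In the stable FCFS model of Sec. III, with cross traffic and erasures allowed, (10) and (11) hold. If there are no erasures, then also*

$$
\Pr(\xi_i>\tau)\le\Pr(T+S+X>\tau)\qquad\text{for all }\tau\ge0. \tag{14}
$$

The right side of (14) is the hypoexponential tail with rates $(\alpha_1,\dots,\alpha_K,\mu_1,\dots,\mu_K,\lambda)$ stated in [1, Sec. IV-C].

### D. The OPF and HAF policies

OPF serves the waiting packet with the oldest timestamp, and HAF serves the source with the highest current AoI. We take both to be non-preemptive and to serve each source in order.

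*The lower bound [1, (29)] for these policies is false.* Take $K=2$ and $\mu_1=\mu_2=1$, with no cross traffic or erasures, so that both policies reduce to FCFS. If $W_i$ is the total waiting time, that bound implies $\mathbb E[W_iY_i]\ge(1-\lambda)/(2-\lambda)$. Here an update waits only while its predecessor is in the network, so $W_i\le(T_{i-1}-Y_i)^+$. This gives $\mathbb E[W_iY_i]\le\lambda\,\mathbb E[T^3]/6$, which tends to 0 with $\lambda$.

The upper bound for these policies is asserted in [1] without proof. For OPF it depends on the timestamps of the cross traffic.

*If cross packets are stamped on joining the path and there are no erasures, the upper bound in (8) holds for OPF.* By induction over the nodes, every packet that reaches a node after an update is younger than that update. An update's departure position is therefore at most its arrival position. Apply the coupling of Sec. IV-C with OPF in the starred network, no extra update, and all $\sigma_j=0$. The formula for $d_m$ holds for any non-idling order of service, and passing from arrival to departure positions can only decrease $r_n^*$. So (13) still holds, and each update is delivered no later than under FCFS.

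*If cross packets arrive already old, even the upper bound in (9) can fail for OPF.* Take $K=1$, $\mu_1=1$, $\theta_1=3/4$, $\lambda=1/20$ and no erasures, so that this bound is 26. Let cross packets arrive with age $c$. The first update after time 0 waits at least $\min(c,V)$, where $V$ is the time that an equilibrium queue carrying only the cross traffic needs to empty. That queue holds 3 packets on average and has mean busy period 4, so $\mathbb E[V]=12$. Hence $\bar\Delta=\mathbb E[R]\ge20+\mathbb E[\min(c,V)]+1$, and the right side tends to 33 as $c\to\infty$.

## V. Numerical evaluation

Take $K=2$ and $\mu_1=\mu_2=1$, with no cross traffic or erasures. The exact average AoI is [7, Theorem 2]

$$
\bar\Delta=\frac1\lambda+2+\frac{2\lambda^2}{1-\lambda}+\frac{\lambda^2}{2-\lambda}.
$$

Both rates $\alpha_j$ equal $\alpha=1-\lambda$, so (7) gives $B(\lambda)=-\alpha^2g'(\alpha)$. The table evaluates these formulas.

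| $\lambda$ | Lower bound (8) | Exact value | Upper bound (8) | Upper bound of [1] |
|---|---|---|---|---|
| 0.2 | 7.11 | 7.12 | 7.50 | 9.50 |
| 0.5 | 5.11 | 5.17 | 6.00 | 8.00 |
| 0.8 | 10.09 | 10.18 | 11.25 | 13.25 |

## VI. Conclusions and future work

In a stable line of exponential FCFS queues with Poisson inputs and independent erasures, the gaps between updates have the same law at both ends. This gives identity (4) and the upper bound on the average AoI, while one constraint at the last server gives the lower bound.

We have not determined whether (14) remains true with erasures. We also leave open the upper bound for HAF, and for OPF with erasures and freshly stamped cross traffic.
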